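# On Uniform Learning from Arbitrary Descriptions: Only the Size Matters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A uniform learner receives a description of a class of recursive functions and has to synthesize a strategy identifying that class. Zilles showed that all solvable identification problems are uniformly solvable, if the descriptions may be selected so as to contain the solutions. This paper determines what remains when such a selection is ruled out, i.e. when the learner must succeed on every description of each of its classes.

We prove that any such learner can be replaced by one which is told nothing but an upper bound on the size of the description. With an acceptable numbering as hypothesis space, this holds for all criteria studied by Zilles, including learning in the limit, bounded mind changes, consistent learning and behaviourally correct learning. We deduce a complete characterization of the collections learnable in this way. For effectively listed classes even the size is useless, except in behaviourally correct learning. Finally we characterize the corresponding model of learning in the limit with freely chosen hypothesis spaces, and show that there the content of a description can really be exploited.

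# Contents

1. Introduction
2. Preliminaries
3. Definition of Invariant Uniform Learnability
4. Uniform Learning from the Size of a Description
5. The Power of Invariant Description Sets
6. Invariant Learning with Respect to Other Hypothesis Spaces

# 1 Introduction

Suppose you order a tool from a workshop by sending in a written specification of the job. The workshop promises a tool that works, no matter how you phrase your letter. You will certainly assume that somebody there has to read it. We shall meet a situation in which any workshop able to keep this promise could just as well weigh the envelope and leave it unopened.

The tools in question are the learners of Inductive Inference. Following Gold [Go67], a learner sees more and more values of a recursive function and has to find a program for it in the limit. A job is a class of functions, all of which are to be identified. The workshop is a *uniform* learner, which turns a description of a class into a learner for that class. In Zilles's model [Zi00] a description is an index of a partial-recursive numbering. The class described is the set of total functions in that numbering, called its recursive core.

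Two kinds of results are known. Jantke [Ja79] proved that no uniform learner copes with all descriptions of all one-element classes, and Zilles extended this to behaviourally correct identification. Related limits for language learning are found in [OSW88]. In the other direction, Zilles showed that *every* collection of solvable problems is uniformly solvable from well-chosen descriptions, because a program for a learner can be hidden in a non-total function of the numbering. Her later papers compare the inference criteria in this model [Zi01], merge uniform learners [Zi02] and study complete problems [Zi03]. But the contrast between the two kinds of results raises a more basic question. If success must depend only on the problem and not on its wording, what can a uniform learner get out of a description?

The present paper answers this question. We call a set of descriptions *invariant* if it contains, together with one description of a class, all the others. Every condition on the classes themselves defines such a set. After the preparations in Sections 2 and 3, Section 4 proves the main result:

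> A uniform learner for an invariant description set can be replaced by one which, given just a number $k$, identifies all the classes having a description $b\le k$ in that set simultaneously.

This holds for every criterion of [Zi00], with respect to an acceptable numbering, and without any assumption on the classes or on the complexity of the description set. In particular, no uniform learner handles all descriptions of two classes unless an ordinary learner handles their union.

Section 5 characterizes the collections learnable from invariant description sets. All that is needed, and all that is possible, is a recursive sequence of ordinary learners almost all of which solve each given problem. So the size of a description can be of real use, but it does not suffice to synthesize Identification by Enumeration. For an effectively listed family of classes, uniform learning collapses to ordinary learning of the union. Behaviourally correct learning is the only exception to this collapse. Section 6 treats the two other kinds of hypothesis spaces considered in [Zi00]. With the described numbering as hypothesis space no nonempty class is learnable. With freely chosen hypothesis spaces the main result holds for finite classes but fails for infinite ones.

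The closest result in spirit is due to Hoyrup and Rojas [HR17]; see also [Br23]. They show that, for semi-deciding properties of an object, a program is worth as much as *access to the object together with* a bound on its Kolmogorov complexity. In our result no access to the described class is left, and the output, a learner, need not be the same for equivalent descriptions. Freivalds and Wiehagen [FW79] introduced learning with a bound on the program size of the target function. Kaufmann and Stephan [KS01] studied learners which must succeed with every *oracle* describing a class. Our proofs use self-reference as in Rice's theorem, Wiehagen's amalgamation technique [Wie78], Podnieks's predictors [Po74], and voting arguments from probabilistic and team inference [Fr79], [Pi89], [DK93].

# 2 Preliminaries

We mostly keep the notation of [Zi00] and refer to [Ro87] for recursion theory.

## 2.1 Notation

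$\mathcal P^n$ and $\mathcal R^n$ are the sets of partial-recursive and total recursive functions of $n$ variables. The superscript 1 is omitted. Finite tuples are identified with their codes. A tuple $\alpha$ has the entries $\alpha(0),\dots,\alpha(|\alpha|-1)$. The symbols $\sqsubseteq$ and $\sqsubset$ denote the prefix and proper prefix relations, and $f[n]=(f(0),\dots,f(n))$. "Almost all" means all but finitely many. For $S\in\mathcal P^2$ we write $S_b$ for $\lambda x.S(b,x)$.

We fix an acceptable numbering $\tau\in\mathcal P^2$ of $\mathcal P$ and an acceptable numbering $\varphi\in\mathcal P^3$ of $\mathcal P^2$, and write $\varphi^b_i(x)=\varphi(b,i,x)$.

The $\Sigma_3$ sets are the sets enumerable with the oracle $\emptyset''$. This oracle decides all $\Sigma_2$ and $\Pi_2$ questions. Every $\Sigma_3$ set $X$ has the following two normal forms.

- There are uniformly r.e. sets $W_{x,w}$ such that $x\in X$ iff $W_{x,w}$ is infinite for some $w$.
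- There are uniformly r.e. sets $W_x$ such that $x\in X$ iff $W_x$ is cofinite.

## 2.2 Inductive Inference Criteria

A strategy $M\in\mathcal P$ *converges* on $f$ if $M(f[n])$ is defined for all $n$ and eventually constant.

**Definition 2.1 (Identification Criteria)** *Let $\psi\in\mathcal P^2$ and $f\in\mathcal R$. The strategy $M$ identifies $f$ with respect to $\psi$ under the criterion*

- *EX, if $M$ converges on $f$ to a $\psi$-index of $f$;*
- *EX$_m$, if in addition $M$, after finitely many initial outputs "?", outputs only numbers and changes its hypothesis at most $m$ times;*
- *CONS, if EX holds and $\psi_{M(f[n])}(x)=f(x)$ whenever $x\le n$;*
- *TOTAL, if EX holds and $\psi_{M(f[n])}\in\mathcal R$ for all $n$;*
- *CONS-TOTAL, if both CONS and TOTAL hold;*
- *BC, if all $M(f[n])$ are defined and $\psi_{M(f[n])}=f$ for almost all $n$;*
- *BC$^*$, if all $M(f[n])$ are defined and, for almost all $n$, $\psi_{M(f[n])}$ agrees with $f$ on almost all arguments.*

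*We write $U\in I_\psi(M)$ if $M$ identifies every $f\in U$ under $I$ with respect to $\psi$. We write $U\in I$ if such $M$ and $\psi$ exist.*

Let $\mathcal I$ be the set of all these criteria, and let $\mathcal I_0:=\mathcal I\setminus\{\mathrm{BC},\mathrm{BC}^*\}$. If no hypothesis space is named, $\tau$ is meant. Clearly $I\subseteq\mathrm{EX}\subseteq\mathrm{BC}$ for $I\in\mathcal I_0$. We use two facts from [CS83]: $\mathcal R\in\mathrm{BC}^*$, and
$$\{f\in\mathcal R\mid \tau_{f(x)}=f\text{ for almost all }x\}\notin\mathrm{EX}.\tag{1}$$

## 2.3 Two Classical Techniques

*Amalgamation* [Wie78], [FW79]. Let $E$ be a finite set of $\tau$-indices. On input $f[n]$, discard every $e\in E$ for which some $\tau_e(x)$ with $x\le n$ halts within $n$ steps with a value different from $f(x)$. The strategy $\mathrm{Am}_E$ outputs a program which runs the remaining programs in parallel and returns the first value found. This program depends only on the remaining set. Hence $\mathrm{Am}_E$ converges on every $f\in\mathcal R$, and it EX-identifies $f$ if $E$ contains an index of $f$.

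*Prediction* [Po74]. A *predictor* is a function $P\in\mathcal P$ applied to tuples. It *errs* on $f$ at $\alpha\sqsubseteq f$ if $P(\alpha)$ is defined and differs from $f(|\alpha|)$. It *predicts* $f$ if $P(\alpha)$ is defined and equals $f(|\alpha|)$ for almost all $\alpha\sqsubseteq f$.

The predictor of a strategy $M$ is $\alpha\mapsto\tau_{M(\alpha)}(|\alpha|)$. It predicts every function which $M$ BC-identifies. Conversely, the strategy of a predictor $P$ maps $\alpha$ to a program which begins with $\alpha$ and continues by iterating $P$. It BC-identifies every function which $P$ predicts.

# 3 Definition of Invariant Uniform Learnability

## 3.1 The Learning Model

A number $b$ is a *description* of the *recursive core* $\mathcal R_b:=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R$. For $B\subseteq\mathbb N$ let $\mathcal R_B:=\{\mathcal R_b\mid b\in B\}$. The first definition is taken from [Zi00].

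**Definition 3.1 (Uniform Learnability)** *Let $J$ be a collection of subsets of $\mathcal R$, let $B\subseteq\mathbb N$ and $I\in\mathcal I$. Then $J\in\mathrm{uni}_{B,\tau}(I,I)$ if*

1. *every $U\in J$ is contained in some $\mathcal R_b$ with $b\in B$,*
2. *there is an $S\in\mathcal P^2$ with $\mathcal R_b\in I_\tau(S_b)$ for all $b\in B$.*

Any hypothesis space whose index can be computed from $b$ can be compiled into $\tau$. So this definition covers all the cases in which the user can interpret the hypotheses effectively.

**Definition 3.2 (Invariance)** *A set $B\subseteq\mathbb N$ is invariant if $b\in B$ and $\mathcal R_b=\mathcal R_c$ imply $c\in B$. We write $J\in\mathrm{inv}(I)$ if $J\in\mathrm{uni}_{B,\tau}(I,I)$ for some invariant $B$.*

*A function $S\in\mathcal P^2$ is said to $I$-identify a core $U$ from all descriptions if $U\in I_\tau(S_b)$ whenever $\mathcal R_b=U$.*

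Only the success of $S$ has to be independent of the description. The strategies $S_b$ may differ arbitrarily for different descriptions of the same core.

## 3.2 Basic Results

**Lemma 3.1** *The set $\{(c,e)\mid\tau_e\in\mathcal R_c\}$ is $\Sigma_3$. For $I\in\mathcal I_0$ and $S\in\mathcal P^2$, so is $\{(b,c)\mid\mathcal R_c\notin I_\tau(S_b)\}$.*

**Proof:** Totality and equality of partial-recursive functions are $\Pi_2$, which gives the first statement.

Given $b$ and an index of a total function $f$, the oracle $\emptyset''$ decides whether all $S_b(f[n])$ are defined, and then whether they converge. If they do, it finds the limit and decides whether this is an index of $f$. The additional demands of the criteria in $\mathcal I_0$ are $\Pi_2$. Thus we can search with $\emptyset''$ for a function in $\mathcal R_c$ on which $S_b$ fails.

*qed Lemma 3.1*

**Lemma 3.2** *Let $A\subseteq\mathbb N^3$ be $\Sigma_3$. There is a $j$ such that $d:=\tau_j$ is total and, for all $n$,*
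$$\mathcal R_{d(n)}=\{\tau_e\mid (j,n,e)\in A\}\cap\mathcal R .$$

**Proof:** Write $(j,n,e)\in A\iff\exists w\,\forall x\,\exists z\ Q(j,n,e,w,x,z)$ with $Q$ recursive. There is a $g\in\mathcal R^2$ with
$$\varphi^{g(j,n)}_{\langle e,w\rangle}(x)=\begin{cases}\tau_e(x)&\text{if }\exists z\ Q(j,n,e,w,x,z),\\ \uparrow&\text{otherwise.}\end{cases}$$
Then $\mathcal R_{g(j,n)}=\{\tau_e\mid(j,n,e)\in A\}\cap\mathcal R$. The recursion theorem supplies a $j$ with $\tau_j=\lambda n.g(j,n)$.

*qed Lemma 3.2*

In particular, every class of recursive functions for which indices can be enumerated with $\emptyset''$ is a core.

Moreover, we may define a recursive sequence of descriptions $d(n)$ by a procedure which uses the oracle $\emptyset''$ and *already knows the function $d$*. The instruction "let $d(n)$ describe $\mathcal R_c$" will mean that $(j,n,e)$ is enumerated into $A$ for all $e$ with $\tau_e\in\mathcal R_c$. It is given at most once for each $n$. If nothing is enumerated for $n$, then $\mathcal R_{d(n)}=\emptyset$.

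# 4 Uniform Learning from the Size of a Description

**Theorem 4.1** *Let $I\in\mathcal I$ and $S\in\mathcal P^2$. There is a $T\in\mathcal P^2$ with the following property: whenever $S$ $I$-identifies $\mathcal R_c$ from all descriptions,*
$$\mathcal R_c\in I_\tau(T_k)\quad\text{for all }k\ge c .$$

**Corollary 4.2** *Let $I\in\mathcal I$ and let $B$ be invariant. Then $\mathcal R_B\in\mathrm{uni}_{B,\tau}(I,I)$ if and only if there is a $T\in\mathcal P^2$ such that*
$$\bigcup_{b\in B,\ b\le k}\mathcal R_b\ \in\ I_\tau(T_k)\quad\text{for all }k.$$

The corollary is immediate. It shows that a description of binary length $\ell$ may always be answered with the strategy $T_{2^\ell}$.

For BC$^*$ the theorem follows from $\mathcal R\in\mathrm{BC}^*$. For the other criteria it is not enough to run $S_0,\dots,S_k$ in parallel, since neither EX nor BC is closed under union [Ba74]. Nor do we know which of the cores $\mathcal R_0,\dots,\mathcal R_k$ are handled by $S$ at all. We shall run $S$ on new descriptions which are designed to turn a failure against $S$.

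## 4.1 Identification in the Limit and Its Restrictions

**Lemma 4.3** *Let $F\subseteq\mathbb N^2$ be $\Sigma_3$. Call $c$ safe if $(b,c)\notin F$ for all $b$ with $\mathcal R_b=\mathcal R_c$. There is a $d\in\mathcal R^2$ such that, for each $k$, all but at most $k+1$ numbers $i$ satisfy*
$$(d(k,i),c)\notin F\quad\text{for all safe }c\le k .$$

**Proof:** We apply Lemma 3.2. For each $k$, enumerate with $\emptyset''$ the pairs $(i,c)$ with $c\le k$ and $(d(k,i),c)\in F$. Regard $i$ as a row and $c$ as a column. Whenever a pair appears whose row and column are both unmarked, mark both and let $d(k,i)$ describe $\mathcal R_c$.

In that event $\mathcal R_{d(k,i)}=\mathcal R_c$ and $(d(k,i),c)\in F$, so $c$ is not safe. Hence safe columns are never marked. As there are $k+1$ columns, at most $k+1$ rows are ever marked. If row $i$ is never marked and $c\le k$ is safe, the pair $(i,c)$ cannot appear in the enumeration.

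*qed Lemma 4.3*

The next lemma merges a team with few faulty members. Results of this kind are known from [Fr79], [Pi89] and [DK93]. We need an effective version for partial strategies and all criteria in $\mathcal I_0$, so we give a proof.

**Lemma 4.4** *Let $I\in\mathcal I_0$. From a number $q$ and a program for a sequence $M_0,M_1,\dots$ of strategies one can compute a strategy $M$ which $I$-identifies every function that is $I$-identified by all but at most $q$ of the $M_i$.*

**Proof:**

*Case 1: $I$ is EX, CONS, TOTAL or CONS-TOTAL.*

We use the members $i=0,\dots,10q$. Run the computations $M_i(f[n])$ in parallel until exactly $9q+1$ of them have halted. Let the *report* $\rho_n$ be the finite function assigning to these members their outputs. Define *ballots* by $\beta_0:=\rho_0$ and
$$\beta_n:=\begin{cases}\beta_{n-1}&\text{if }\beta_{n-1}\text{ and }\rho_n\text{ are defined and equal for at least }7q+1\text{ members},\\ \rho_n&\text{otherwise.}\end{cases}$$

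**Claim** Suppose a set of at least $9q+1$ members, called reliable, converge on $f$. Then all $\beta_n$ are defined and they are eventually constant. For each $n$, at least $6q+1$ reliable members $i$ satisfy $\beta_n(i)=M_i(f[n])$.

*Proof of the Claim:* The reliable members guarantee that all reports exist. The ballot $\beta_n$ agrees with $\rho_n$ on at least $7q+1$ members, and at most $q$ of them are unreliable. Any two reports have at least $8q+1$ members in common, hence at least $7q+1$ reliable ones. So once all reliable members have converged, the ballot changes at most once more. *qed Claim*

Let $M(f[n])$ be the following program, computed from $\beta_n$ alone. On input $x$ it runs the $9q+1$ programs listed in $\beta_n$ until exactly $6q+1$ of them have halted. It returns the most frequent value, taking the least one in case of a tie.

Let the reliable members be those which $I$-identify $f$. By the Claim, all but at most $3q$ entries of $\beta_n$ are current hypotheses of reliable members. If all these hypotheses halt on $x$, so does our program. If they all return $y$, then at least $3q+1$ of the $6q+1$ values collected equal $y$, and our program returns $y$. Thus totality, consistency and final correctness pass from the reliable members to $M$. Finally, $M$ converges because the ballots do.

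*Case 2: $I=\mathrm{EX}_m$.*

Put $n_{m+1}:=0$ and $n_j:=2(n_{j+1}+q)+1$ for $j=m,\dots,0$. Let $A_{-1}$ consist of the first $n_0+q$ members. On input $f[n]$, simulate each of them for a total of $n$ steps on $f[0],f[1],\dots$ in succession. Number the conjectures of a member $0,1,2,\dots$, ignoring "?" and immediate repetitions.

For $0\le j\le m$, wait until $A_{j-1}$ is fixed and at least $n_j$ of its members have been seen to make their conjecture number $j$. Then fix $A_j$ as a set of $n_j$ such members. Let $v_j$ be a program which, on input $x$, runs these $n_j$ conjectures and returns $y$ as soon as more than half of them have returned $y$. The strategy $M$ outputs "?" until $A_0$ is fixed. Afterwards it outputs $v_j$ for the largest $j$ such that $A_j$ is fixed. It changes its hypothesis at most $m$ times.

Suppose all but at most $q$ members EX$_m$-identify $f$, and call these reliable. Then $A_0$ is eventually fixed. Let $A_j$ be the last set fixed. At most $n_{j+1}$ reliable members of $A_j$ ever make a conjecture number $j+1$. For $j<m$ this holds because $A_{j+1}$ is never fixed, and for $j=m$ it follows from the mind change bound. So at least $n_j-n_{j+1}-q>n_j/2$ of the conjectures used by $v_j$ are final conjectures of reliable members. Hence $v_j$ computes $f$.

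*qed Lemma 4.4*

**Proof of Theorem 4.1 for $I\in\mathcal I_0$:** By Lemma 3.1 we may apply Lemma 4.3 to
$$F:=\{(b,c)\mid\mathcal R_c\notin I_\tau(S_b)\}.$$
Here $c$ is safe exactly if $S$ identifies $\mathcal R_c$ from all descriptions. For each $k$, all but at most $k+1$ of the strategies $S_{d(k,i)}$ identify every $\mathcal R_c$ with $c\le k$ safe. Let $T_k$ be the strategy which Lemma 4.4 yields for this sequence and $q=k+1$.

*qed Theorem 4.1 for $\mathcal I_0$*

## 4.2 Behaviourally Correct Identification

Failure of a BC-strategy on a given function is a $\Pi_3$ condition, so Lemma 4.3 does not apply. We split failure into wrong predictions and missing predictions. Infinitely many wrong predictions can be detected with $\emptyset''$. Missing predictions will be prevented by using descriptions of all the cores $\mathcal R_0,\dots,\mathcal R_k$ together, in an order chosen by self-reference.

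**Proof of Theorem 4.1 for BC:** Let $P_b$ be the predictor of $S_b$. Say that $b$ *misleads* on $f$ if $P_b$ errs on $f$ infinitely often. For total $f=\tau_e$ this is a $\Pi_2$ property of $b$ and $e$.

By Lemma 3.2 we define descriptions $d(k,c,e,i)$ for all $k,e$ and all $c,i\le k$. The procedure for $(k,c,e)$ is as follows.

1. Ask whether $\tau_e$ is total and some $d(k,c,e,i)$ with $i\le k$ misleads on $\tau_e$.
2. If so, let $i_0$ be the least such $i$. Otherwise let $i_0:=c$.
3. Let $\pi$ be the permutation of $\{0,\dots,k\}$ which exchanges $i_0$ and $c$ and fixes everything else. For each $i\le k$, let $d(k,c,e,i)$ describe $\mathcal R_{\pi(i)}$.

Let the predictor $Q_{k,c,e}$ run the predictors $P_{d(k,c,e,i)}$, $i\le k$, in parallel and return the first value found. A program for it can be computed from $k,c,e$.

Now fix $c_0\le k$ such that $S$ BC-identifies $\mathcal R_{c_0}$ from all descriptions, and fix $f=\tau_{e_0}\in\mathcal R_{c_0}$.

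**Claim 1** For every $c\le k$ and every $e$, the value $Q_{k,c,e}(f[n])$ is defined for almost all $n$.

**Claim 2** $Q_{k,c_0,e_0}$ errs on $f$ only finitely often.

*Proof of Claim 1:* Whatever $\pi$ is, one of the numbers $d(k,c,e,i)$ describes $\mathcal R_{c_0}$. The corresponding predictor predicts $f$. *qed Claim 1*

*Proof of Claim 2:* Otherwise one of the finitely many numbers $d(k,c_0,e_0,i)$ misleads on $f$. Then $b:=d(k,c_0,e_0,i_0)$ misleads on $f$ and describes $\mathcal R_{c_0}$. This is impossible, since $S_b$ BC-identifies $f$. *qed Claim 2*

To define $T_k$, take an effective list $Q^0,Q^1,\dots$ of the predictors $Q_{k,c,e}$ with $c\le k$, in which each occurs infinitely often. On input $f[n]$, find the least $j$ such that no computation $Q^j(f[t])$ with $j\le t<n$ halts within $n$ steps with a value different from $f(t+1)$. Such a $j\le n$ exists. Output the hypothesis which the strategy of $Q^j$ produces on $f[n]$.

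By Claim 2 there is a least $j^*$ such that $Q^{j^*}$ errs at no $f[t]$ with $t\ge j^*$. For almost all $n$ the search returns $j^*$. By Claim 1, $Q^{j^*}$ predicts $f$. Hence $T_k$ BC-identifies $f$.

*qed Theorem 4.1*

# 5 The Power of Invariant Description Sets

## 5.1 Characterization of the Learnable Collections

With arbitrary description sets, a collection is uniformly learnable as soon as each of its members is learnable [Zi00, Theorem 4.1]. Here is the counterpart for invariant description sets.

**Theorem 5.1** *Let $I\in\mathcal I$ and let $J$ be a collection of subsets of $\mathcal R$. Then $J\in\mathrm{inv}(I)$ if and only if there is a $T\in\mathcal P^2$ such that every member of $J$ is contained in a core which $T_k$ $I$-identifies for almost all $k$.*

**Proof:** *Necessity* follows from Theorem 4.1.

*Sufficiency:* For BC$^*$ take $B=\mathbb N$. Now let $I\neq\mathrm{BC}^*$, and let $C(T)$ be the set of cores identified by almost all $T_k$. The idea is to enlarge each core by one function, so that all its descriptions become large. First we make room for this function.

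**Claim** There is a $T'\in\mathcal P^2$ with $C(T)\subseteq C(T')$, such that for each $U\in C(T)$ there is a $G\in C(T')$ with $G\setminus U$ infinite.

*Proof of the Claim:* If $T'=T$ does not work, there is a $U_0\in C(T)$ such that $V\setminus U_0$ is finite for all $V\in C(T)$. It then suffices to add to $C(T)$ one infinite core $G$ disjoint from $U_0$. We shall find a tuple $\sigma$ and uniformly recursive functions $g_n\notin U_0$ with $\sigma n\sqsubseteq g_n$, and take $G:=\{g_n\mid n\in\mathbb N\}$.

*Case 1: $I$ is not of the form EX$_m$.* Since $U_0\in\mathrm{BC}$, some predictor $P$ predicts all its members. If $P$ is undefined on all extensions of some tuple $\sigma$, put $g_n:=\sigma n0^\infty$. Otherwise let $\sigma$ be empty. Starting from the tuple $(n)$, build $g_n$ by repeatedly searching for an extension $\alpha$ on which $P$ is defined and appending $P(\alpha)+1$. In both cases $P$ predicts no $g_n$.

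Let $T'_k(\alpha)$ be an index of $\alpha0^\infty$ if $\alpha\sqsubseteq\sigma$. Let it be a fixed index of $g_n$ if $\sigma n\sqsubseteq\alpha\sqsubseteq g_n$. In all other cases let it be $T_k(\alpha)$. The new hypotheses are consistent and total. So $T'_k$ identifies $G$ and every function identified by $T_k$.

*Case 2: $I=\mathrm{EX}_m$.* There is a tuple $\sigma$ with no extension in $U_0$. This is trivial for $U_0=\emptyset$. Otherwise take an EX$_m$-strategy for $U_0$ and an $f\in U_0$ on which its number of mind changes is maximal. Let $\alpha\sqsubseteq f$ be so long that the final hypothesis has appeared. By maximality $f$ is the only member of $U_0$ extending $\alpha$. So $\alpha$ followed by $f(|\alpha|)+1$ may serve as $\sigma$.

Put $g_n:=\sigma n0^\infty$. Let $T'_k(\alpha):=\,?$ if $|\alpha|\le|\sigma|+k$. For longer $\alpha$, let $T'_k(\alpha)$ be a fixed index of $g_n$ if $\sigma n0^k\sqsubseteq\alpha$, and $T_k(\alpha)$ if there is no such $n$. Every $T'_k$ identifies $G$. A core $V\in C(T)$ has only finitely many members extending $\sigma$. For large $k$, any of them which extends $\sigma n0^k$ equals $g_n$. Hence $V\in C(T')$. *qed Claim*

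Let $\mu(U)$ denote the least description of a core $U$, and define
$$B:=\{b\mid \mathcal R_b\in I_\tau(T'_k)\text{ for all }k\ge\mu(\mathcal R_b)\}.$$
This set is invariant, and $T'_b$ identifies $\mathcal R_b$ for every $b\in B$.

Let $U\in C(T)$. Choose $G$ as in the Claim, and choose $k_0$ such that $T'_k$ identifies $U\cup G$ for all $k\ge k_0$. The infinitely many cores $U\cup\{g\}$ with $g\in G\setminus U$ are pairwise different. So one of them has its least description above $k_0$ and therefore belongs to $\mathcal R_B$. This proves $J\in\mathrm{uni}_{B,\tau}(I,I)$.

*qed Theorem 5.1*

**Corollary 5.2**

1. *The collection of all finite subsets of $\mathcal R$ belongs to $\mathrm{inv}(\mathrm{EX})$.*
2. *For each $I\in\mathcal I_0$ there is a $J\in\mathrm{inv}(I)$ whose union is not in EX.*
3. *The collection of all classes $\{\psi_i\mid i\in\mathbb N\}$ with $\psi\in\mathcal R^2$ does not belong to $\mathrm{inv}(\mathrm{BC})$.*

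**Proof:** 1. Take $T_k:=\mathrm{Am}_{\{0,\dots,k\}}$.

2. Let $J$ consist of the one-element subsets of the class in (1). Let $T_k(f[n]):=f(k)$ for $n\ge k$. For $n<k$ output "?" in the case of EX$_m$, and an index of $f[n]0^\infty$ otherwise.

3. Assume that $T$ is as in Theorem 5.1. There is a $k_0$ such that every $T_k$ with $k\ge k_0$ BC-identifies all functions $\alpha0^\infty$. For such $k$ we build a function $g_k$, starting with $\alpha=(0)$. Search for an $n$ such that the predictor of $T_k$ returns 0 on $\alpha0^n$, replace $\alpha$ by $\alpha0^n1$, and repeat. Every search succeeds, so $\psi_i:=g_{k_0+i}$ defines a $\psi\in\mathcal R^2$. But no $T_k$ with $k\ge k_0$ identifies $g_k$, a contradiction.

*qed Corollary 5.2*

By the first two statements, the size bound in Theorem 4.1 cannot be omitted. The third should be compared with [Zi00, Theorem 7.2], where the same classes are learned uniformly by enumeration from descriptions of total numberings. No invariant description set achieves this, even if the classes may be enlarged.

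## 5.2 Effectively Listed Classes

The size of a description loses its value if the described classes can be listed, even with the help of $\emptyset''$.

**Theorem 5.3** *Let $I\in\mathcal I\setminus\{\mathrm{BC}\}$ and let $C\subseteq\mathbb N$ be $\Sigma_3$. There is an $S\in\mathcal P^2$ which $I$-identifies each $\mathcal R_c$, $c\in C$, from all descriptions if and only if $\bigcup_{c\in C}\mathcal R_c\in I$.*

**Proof:** Sufficiency and the case BC$^*$ are trivial. So let $I\in\mathcal I_0$ and let $S$ be given. By Lemmas 3.1 and 3.2 we may define a description $b$ as follows. Search for a $c\in C$ with $\mathcal R_c\notin I_\tau(S_b)$. If one is found, let $b$ describe $\mathcal R_c$. A successful search would contradict the assumption on $S$. Hence $S_b$ identifies the whole union.

*qed Theorem 5.3*

For example, the one-element subclasses of a core $U$ can be listed in this way. So for $I\ne\mathrm{BC}$ they are uniformly $I$-identifiable from all descriptions exactly if $U\in I$. Jantke's result is the case $U=\mathcal R$, $I=\mathrm{EX}$.

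Zilles extended Jantke's result to BC [Zi00, Theorem 6.1]. The general statement has no such extension, unless one-element classes are replaced by finite classes.

**Theorem 5.4**

1. *There are a core $U\notin\mathrm{BC}$ and an $S\in\mathcal P^2$ which BC-identifies every one-element subclass of $U$ from all descriptions.*
2. *If $U$ is a core and some $S\in\mathcal P^2$ BC-identifies every finite subclass of $U$ from all descriptions, then $U\in\mathrm{BC}$.*

**Proof of 1:** Let $X$ be the set of pairs $(j,\alpha)$ such that, for some $b\le j$, the function $\alpha0^\infty$ is the first total function in the list $\varphi^b_0,\varphi^b_1,\dots$. This set is $\Sigma_3$. Choose uniformly r.e. sets $W_{j,\alpha}$ which are cofinite exactly for $(j,\alpha)\in X$. Let $W^t_{j,\alpha}$ be the part enumerated within $t$ steps.

For each $e$ we run the following construction, beginning with $\sigma_0:=(e)$.

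*Stage $j$:* In step $t=0,1,2,\dots$ look for $i\le j+1$ and $n\le t$ such that $n\notin W^t_{j,\sigma_ji}$ and $\tau_e(\sigma_ji0^n)$ halts within $t$ steps with the value 0. When such a pair is found, put $\sigma_{j+1}:=\sigma_ji0^n1$ and go to stage $j+1$.

If all stages end, put the function $\lim_j\sigma_j$ into $U$. If stage $j$ is reached and never ends, put the $j+2$ functions $\sigma_ji0^\infty$ with $i\le j+1$ into $U$. The oracle $\emptyset''$ finds out which case occurs and provides indices of these functions. So $U$ is a core.

**Claim 1** $U\notin\mathrm{BC}$.

*Proof of Claim 1:* Consider any predictor $\tau_e$. If all stages for $e$ end, it errs infinitely often on $\lim_j\sigma_j$. Suppose stage $j$ never ends. There are only $j+1$ descriptions $b\le j$, so $(j,\sigma_ji)\notin X$ for some $i\le j+1$. For each of the infinitely many $n\notin W_{j,\sigma_ji}$, the value $\tau_e(\sigma_ji0^n)$ is undefined or different from 0. Hence $\tau_e$ does not predict $\sigma_ji0^\infty$. *qed Claim 1*

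Now define predictors $P_b$. On input $\alpha$, simulate the construction for $e=\alpha(0)$ until one of the following rules applies.

(a) If $\alpha\sqsubset\sigma_j$ at the beginning of stage $j$, return $\sigma_j(|\alpha|)$.

(b) At the beginning of step $t$ of stage $j$, suppose $\alpha=\sigma_ji0^n$ with $i\le j+1$. Return 0 if $j<b$ or $n\in W^t_{j,\sigma_ji}$.

**Claim 2** If $f\in U$ and $\mathcal R_b=\{f\}$, then $P_b$ predicts $f$.

*Proof of Claim 2:* First let $f=\lim_j\sigma_j$. By rule (a), $P_b$ is defined on all $f[n]$, and this rule never errs on $f$. Rule (b) can err in stage $j$ only at the tuple $\alpha=\sigma_ji0^n$ with $\alpha1=\sigma_{j+1}$. This $n$ stays outside $W^t_{j,\sigma_ji}$ throughout the stage, so an error requires $j<b$. Thus $P_b$ errs at most $b$ times.

Now let $f=\sigma_ji0^\infty$, where stage $j$ never ends. No rule applies to $\sigma_ji0^n$ in an earlier stage. If $j<b$, rule (b) returns 0 for all $n$. If $b\le j$, then $(j,\sigma_ji)\in X$, so rule (b) returns 0 for almost all $n$. *qed Claim 2*

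It remains to let $S_b$ be the strategy of $P_b$.

**Proof of 2:** Enumerate indices $e_0,e_1,\dots$ of the members of $U$ with $\emptyset''$. The statement "$S_b$ BC-identifies $\tau_{e_i}$" is $\Sigma_3$. By Lemma 3.2 define $b$ as follows. For $i=0,1,\dots$, put $\tau_{e_i}$ into $\mathcal R_b$ and wait until this statement has been verified. If some wait never ended, $b$ would describe a finite subclass of $U$ which $S_b$ does not identify. So $S_b$ identifies $U$.

*qed Theorem 5.4*

# 6 Invariant Learning with Respect to Other Hypothesis Spaces

## 6.1 The Described Numbering as Hypothesis Space

If hypotheses must be indices in the numbering $\varphi^b$ itself, invariance leaves nothing learnable. This complements [Zi00, Corollary 6.2].

**Proposition 6.1** *Let $\mathcal R_c\neq\emptyset$ and $S\in\mathcal P^2$. There is a $b$ with $\mathcal R_b=\mathcal R_c$ and $\mathcal R_b\notin\mathrm{BC}^*_{\varphi^b}(S_b)$.*

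**Proof:** Fix $f\in\mathcal R_c$. We define $b$ by the recursion theorem. Let $t(x)$ be the number of odd outputs obtained when $S_b$ is run on $f[0],f[1],\dots$ in succession for a total of $x$ steps. Put
$$\varphi^b_{2i}(x):=\varphi^c_i(x)\ \text{ if }\exists y\ [t(y)\ge x],\qquad \varphi^b_{2\langle i,r\rangle+1}(x):=\varphi^c_i(x)\ \text{ if }t(x)\le r,$$
and leave all other values undefined.

If $t$ is unbounded, the even indices copy $\varphi^c$, and all functions with odd indices have finite domain. If $t$ is bounded, the odd indices with $r\ge\max t$ copy $\varphi^c$, and all other functions have finite domain. In both cases $\mathcal R_b=\mathcal R_c$. Moreover, $S_b$ is either undefined on some $f[n]$ or infinitely often conjectures a function with finite domain.

*qed Proposition 6.1*

## 6.2 Free Choice of the Hypothesis Spaces

As in [Zi00], write $B\in\mathrm{suit}(\mathrm{EX},\mathrm{EX})$ if there is an $S\in\mathcal P^2$ such that for each $b\in B$ some $\psi\in\mathcal P^2$ satisfies $\mathcal R_b\in\mathrm{EX}_\psi(S_b)$. The numbering $\psi$ need not be computable from $b$.

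**Definition 6.1 (Separation and Almost Identification)** *Let $M$ converge on every $f\in U$. Then $M$ separates $U$ if its limits on different members of $U$ are different. It almost identifies $U$ if it EX-identifies almost all members of $U$ with respect to $\tau$.*

**Theorem 6.2** *Let $B$ be invariant. Then $B\in\mathrm{suit}(\mathrm{EX},\mathrm{EX})$ if and only if both of the following conditions hold.*

1. *There is a $T\in\mathcal P^2$ such that $T_k$ separates $\mathcal R_b$ whenever $b\in B$ and $b\le k$.*
2. *There is a function $p$, partial-recursive in $\emptyset''$ and defined on $B$, such that the strategy $\tau_{p(b)}$ almost identifies $\mathcal R_b$ for each $b\in B$.*

Thus the members of a class must be told apart from the size alone. For finding their programs, however, the description may be analysed with the full power of $\emptyset''$.

**Proof:**

*Necessity:* Let $S$ witness $B\in\mathrm{suit}(\mathrm{EX},\mathrm{EX})$. Then $S_b$ separates $\mathcal R_b$ for all $b\in B$.

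As in Lemma 3.1, the set $F:=\{(b,c)\mid S_b\text{ does not separate }\mathcal R_c\}$ is $\Sigma_3$. By invariance every $c\in B$ is safe for $F$. Take $d$ from Lemma 4.3 and put $q:=k+1$. Let $T_k(f[n])$ be the code of the ballot $\beta_n$ which the proof of Lemma 4.4 forms from the members $S_{d(k,i)}$, $i\le10q$.

Fix $c\in B$ with $c\le k$, and call a member reliable if it separates $\mathcal R_c$. By the Claim in that proof, $T_k$ converges on each $f\in\mathcal R_c$, and the final ballot records the limits of at least $6q+1$ reliable members. For different $f,g\in\mathcal R_c$ these two sets of members intersect, since there are only $10q+1$ members. A common member has different limits on $f$ and $g$, so the final ballots differ. This proves condition 1.

For condition 2 choose $s\in\mathcal R^2$ with $\tau_{s(i,v)}=\varphi^i_v$, and put $E(v):=\{s(i,v)\mid i\le v\}$. Let $p\in\mathcal R$ satisfy
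$$\tau_{p(b)}(f[n])=\mathrm{Am}_{E(S_b(f[n]))}(f[n]).$$
Let $b\in B$, and let $\varphi^i$ be a hypothesis space with respect to which $S_b$ identifies $\mathcal R_b$. The new strategy converges on every $f\in\mathcal R_b$. If the limit $v$ of $S_b$ on $f$ is at least $i$, then $E(v)$ contains an index of $f$, and $f$ is identified. By separation, at most $i$ members of $\mathcal R_b$ have a smaller limit.

*Sufficiency:* The graph of $p$ is $\Sigma_3$. Choose uniformly r.e. sets $W_{b,e,w}$ such that $p(b)=e$ iff $W_{b,e,w}$ is infinite for some $w$.

On input $f[n]$ the strategy $S_b$ computes $v:=T_b(f[n])$. For each $e\le v$, let $t_e$ be the total number of elements enumerated within $n$ steps into the sets $W_{b,e,w}$ with $w\le v$. Run $\tau_e$ on $f[0],\dots,f[n]$ in succession for at most $t_e$ steps altogether. Let $h_e$ be the last output obtained, or 0 if there is none. Output the tuple $(v,h_0,\dots,h_v)$.

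Let $b\in B$ and $f\in\mathcal R_b$. Then $v$ converges to some $v_f$. Consider $e\le v_f$. If $t_e$ stays bounded, $h_e$ is eventually constant. If $t_e$ is unbounded, then $e=p(b)$, and $h_e$ converges to the limit of $\tau_{p(b)}$ on $f$. Hence $S_b$ converges on $f$.

Choose $w$ such that $W_{b,p(b),w}$ is infinite. Call $f\in\mathcal R_b$ *exceptional* if $v_f<\max\{p(b),w\}$ or $\tau_{p(b)}$ does not identify $f$. Since $f\mapsto v_f$ is injective, there are only finitely many exceptional functions. Therefore the following numbering is partial-recursive:
$$\psi_{(v,h_0,\dots,h_v)}:=\begin{cases}f&\text{if }v=v_f\text{ for an exceptional }f,\\ \tau_{h_{p(b)}}&\text{if there is no such }f\text{ and }v\ge p(b).\end{cases}$$
All other indices denote the empty function. By construction $\mathcal R_b\in\mathrm{EX}_\psi(S_b)$.

*qed Theorem 6.2*

A strategy separating a finite class identifies it with respect to a suitable hypothesis space. So for invariant sets describing only finite cores, the function $T$ of condition 1 is itself a uniform learner, and again only the size matters. For infinite cores this fails already with two classes.

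**Corollary 6.3** *There are cores $U$ and $V$ such that $B:=\{b\mid\mathcal R_b\in\{U,V\}\}$ belongs to $\mathrm{suit}(\mathrm{EX},\mathrm{EX})$, although $U\cup V\notin\mathrm{BC}$. No single strategy EX-identifies both $U$ and $V$, even with respect to different hypothesis spaces.*

**Proof:** We use the classical diagonalization behind the non-union theorem of [Ba74]. For each $e$ start with $\sigma_0:=(e)$. In stage $j$ search for an $n$ with $\tau_e(\sigma_j0^n)=0$ and put $\sigma_{j+1}:=\sigma_j0^n1$. If all stages end, put $f_e:=\lim_j\sigma_j$ into $U$. If stage $j$ never ends, put $f_e:=\sigma_j0^\infty$ into $V$.

The oracle $\emptyset''$ decides which case occurs and finds an index of $f_e$, so $U$ and $V$ are cores. The predictor $\tau_e$ does not predict $f_e$, so $U\cup V\notin\mathrm{BC}$. We have $U\in\mathrm{EX}$, because an index of $f\in U$ can be computed from $f(0)$. We have $V\in\mathrm{EX}$, because its members are almost everywhere zero. In particular both classes are nonempty.

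Condition 1 of Theorem 6.2 holds with $T_k(f[n]):=f(0)$. For condition 2, use $\emptyset''$ to find a member $f_e$ of $\mathcal R_b$ and to decide whether it lies in $U$ or in $V$. Let $p(b)$ be an index of a fixed EX-strategy for the respective class. Hence $B\in\mathrm{suit}(\mathrm{EX},\mathrm{EX})$.

Finally, suppose one strategy identified $U$ with respect to $\psi$ and $V$ with respect to $\psi'$. Translate each of its hypotheses into two $\tau$-indices, one for $\psi$ and one for $\psi'$, and amalgamate them. This would give $U\cup V\in\mathrm{EX}$, a contradiction.

*qed Corollary 6.3*
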